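# LEARNING TO REPAIR AND REPLACE UNDER UNKNOWN MONOTONE AGEING: SHARP REGRET EXPONENTS WITH POLYLOGARITHMIC DEPENDENCE ON THE LIFE SPAN

Claude

*Autonomous unpublished manuscript*

Maintenance models with *nonstationary* deterioration have a separate transition matrix for every age, and a system supplies only one observation at each age. We study the cost of learning to maintain such a system while operating it. The costs are known and increase with state and age. The transition matrices are unknown, and are assumed only to worsen stochastically with state and age. We show that the life span then affects the regret only through logarithmic factors. Without monotonicity in age, the regret may be linear.

Let $Z$ be the optimal average cost multiplied by the planning horizon, in units in which no single cost exceeds 1. Fix the number of states and a positive lower bound on the replacement cost. When repairs are allowed, the optimal worst-case regret is of order $Z^{2/3}$, up to logarithmic factors. When only replacement is allowed, it is of order $Z^{1/2}$, up to such factors, provided that the usual control limit condition holds and the operating cost of a life is bounded. The first upper bound extends to episodic decision processes with any number of actions whose rewards and transitions worsen with state and time.

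## 1. INTRODUCTION

In the classic maintenance models of Derman [4], Kolesar [14], and Douer and Yechiali [6], deterioration is described by a single transition matrix. Benyamini and Yechiali [1] allowed costs and transition probabilities to worsen with the cumulative age of the system. They proved that the optimal replacement policy keeps a control limit form in both state and age. They also found that the form in age may be lost once repairs are permitted.

The added realism raises a basic difficulty. With $n$ states and a life span of $T$ inspection periods, the model has about $n^2T$ unknown parameters. If the system is inspected often, $T$ far exceeds the number of systems that will ever be observed. It is therefore not clear that a nearly optimal policy can be found from data, unless a parametric form is imposed.

Data-driven maintenance has been studied for age replacement by Frees and Ruppert [8], and more recently for block replacement [9] and degrading systems [15]. For an arbitrary age-dependent transition law, one may regard each state-age pair as a state and apply a general method, such as that of Jaksch, Ortner, and Auer [10]. The resulting bounds grow as a power of $T$.

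Jiang and Agarwal [11] asked whether long horizons really make learning harder. For *stationary* transitions they do so at most logarithmically, as shown by Wang et al. [17] and Zhang, Ji, and Du [19]. For *nonstationary* transitions, Domingues et al. [5] proved that the worst-case regret over $K$ episodes, with total reward at most 1 in each, is at least of order $\sqrt{TK}$ for large $K$. Horizon-free bounds are also known for certain nonstationary inventory policies, learned from uncontrolled demand sequences [18]. We know of no such bound for an unknown, controlled, age-dependent transition law.

In this paper we show that the monotonicity assumptions of [1] remove the obstacle. Apart from logarithms and powers of $n$ and of a cost ratio, the regret in the repair–replacement model is $O(Z^{2/3})$, where $Z$ is the optimal average cost times the planning horizon. The exponent $2/3$ cannot be improved, even with three states. In the replacement-only model, under two further conditions on the costs, the correct exponent is $1/2$. The structural difference found in [1] thus has a statistical counterpart.

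The main proof rests on two observations. First, the estimate for a given age may use data from slightly *older* systems. This invalidates it as a confidence bound, but barely changes the optimal cost. Second, relative errors in the transition probabilities do not accumulate over a life.

Several tools are borrowed. Optimistic planning follows [10], and confidence bounds over all intervals are familiar from shape-restricted regression [7]. The potential in Lemma 5 is related to the weight lemma of Braverman et al. [2]. Section 3 uses exponential weights with implicit exploration [13,16] under one-sided feedback [3]. The lower bounds use Assouad's method; monotonicity leads to the exponent $2/3$ in pricing as well [12].

Section 2 defines the model and the regret. Section 3 treats the replacement-only model. Section 4 constructs the estimate of the deterioration law, and Section 5 uses it to prove the main result, Theorem 2. Section 6 gives the lower bounds.

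## 2. THE MODEL AND THE REGRET

The states are $0,\ldots,N$, where $0$ is the best state and $N\ge1$ denotes failure. Put $n=N+1$. A system found in state $i$ at age $t$ may be handled in two ways.

- It may be repaired to a state $k\le i$ at cost $C_{ik}(t)$, without changing its age, and operated for one period at cost $R_k(t)$. It then reaches age $t+1$ in state $j$ with probability $P_{kj}(t)$. Doing nothing corresponds to $k=i$, with $C_{ii}(t)=0$.
- It may be replaced at cost $B_i(t)$. The new system is operated at once from state 0 and age 0, at cost $R_0(0)$.

Replacement is mandatory in state $N$ and at age $T<\infty$. This is the model of [1], except that we index a transition by the age at which it begins. We write $P_k(t)$ for the $k$th row and $F_{kl}(t)=\sum_{j\ge l}P_{kj}(t)$ for its tails. Monotonicity is always meant in the weak sense.

**Condition 2.1:** $R_i(t)$, $B_i(t)$, and $C_{ik}(t)$ are increasing in $i$ and $t$.

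**Condition 2.2:** $F_{kl}(t)$ is increasing in $k$ and $t$ for every $l$.

**Condition 2.3:** All these costs lie in $[0,1]$, and $B_i(t)\ge b>0$.

The first two are Conditions 6.1 and 6.3 of [1]. The third fixes the monetary unit. We do not assume superadditivity.

For a number $g$, define $w_T(i)=B_i(T)$, $w_t(N)=B_N(t)$, and otherwise

$$
w_t(i)=\min\Big\{B_i(t),\ \min_{k\le i}\big[C_{ik}(t)+R_k(t)-g+P_k(t)w_{t+1}\big]\Big\}. \tag{1}
$$

In the replacement-only model, only $k=i$ is allowed. We denote by $G$ the cost of one life, including the replacement that ends it, and by $D$ its duration. The next lemma is essentially contained in [1].

**LEMMA 1:** *Under Conditions 2.1–2.3, in either model, there is a $g\in[b/T,2]$ for which $w_0(0)=0$. It is the minimal average cost per period. The corresponding function $w_t(i)$ is increasing in $i$ and $t$ and takes values in $[0,1]$.*

**PROOF:** The value $w_0(0)$ is continuous in $g$, positive at $g=0$, and negative for large $g$. Take a root. Monotonicity in $i$ follows by backward induction, since every option at $i+1$ is matched by one at $i$ which costs no more. Monotonicity in $t$ follows likewise, starting from $w_{T-1}\le w_T$. Hence $0\le w\le1$.

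Summing (1) over a life gives $E[G-gD]\ge0$ for every policy, with equality for a policy attaining the minima. Thus $g=\min EG/ED$. This ratio is at least $b/T$, and replacement at age 1 shows that $g\le2$. ■

From now on, $g$ and $w$ denote this solution. A *learning policy* knows the costs, $n$, $T$, $b$, and a planning horizon $H$, but not the transition probabilities. It starts with a new system and observes its states. If its total cost over $H$ periods is $W$, its *regret* is

$$
\mathcal R=EW-Z,\qquad Z=gH.
$$

The natural measure of the size of the problem is $Z$. For a given physical system and calendar horizon, more frequent inspection increases $T$ and $H$, but does not increase $Z$. Throughout,

$$
L=10\ln(nTH/b),
$$

and the constants in $O(\cdot)$ are absolute.

Our policies consist of *runs*. A run with budget $Y$ does not end before it has spent $Y$, unless the horizon is reached. Its *excess* is its cost minus $g$ times its number of periods.

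**LEMMA 2:** *Let $p\in\{1/2,2/3\}$ and $\Gamma\ge1$. Suppose that, for $2\le Y\le2H+2$, a run with budget $Y$ has expected excess at most $\Gamma Y^p$, given the past. Then successive runs with budgets $2,4,8,\ldots$ give*

$$
\mathcal R=O\big(\Gamma Z^p+\Gamma^{1/(1-p)}\big).
$$

**PROOF:** The run with budget $Y$ is begun only if $Y\le W+2$, and $W\le2H$. The sum of $Y^p$ over these runs is at most $4(W+2)^p$. By Jensen's inequality, $\mathcal R\le4\Gamma(Z+\mathcal R+2)^p$. Consider separately the cases $\mathcal R\le Z+2$ and $\mathcal R>Z+2$. ■

## 3. REPLACEMENT-ONLY MODEL

In this section repairs are excluded, and two conditions are added.

**Condition 3.1:** $B_i(t)-R_i(t)$ is decreasing in $t$ for each $i<N$.

**Condition 3.2:** $\sum_{t<T}R_{N-1}(t)\le1$.

Condition 3.1 is the age part of Condition 3.4 of [1]. Condition 3.2 implies that $b\le G\le2$.

An *age-limit rule* $\pi=(t_0,\ldots,t_{N-1})\in\{1,\ldots,T\}^N$ replaces a working system in state $i$ when its age is at least $t_i$. By Condition 3.1 and Lemma 1, the operating term in (1) minus the replacement term is increasing in $t$. As in [1], some age-limit rule $\pi^*$ is therefore optimal.

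**THEOREM 1:** *In the replacement-only model, under Conditions 2.1–2.3, 3.1, and 3.2, there is a learning policy with*

$$
\mathcal R=O\big(\Gamma Z^{1/2}+\Gamma^2\big),\qquad \Gamma=n^{1/2}b^{-3/2}L^{7/2}.
$$

**PROOF:** A run with budget $Y$ consists of $K=\lceil Y/b\rceil$ lives, so $K=O(H/b)$. Put $\lambda=\sqrt{n/K}$ and $\rho=c_0L^{5/2}\sqrt{nK}$, where $c_0$ is a sufficiently large absolute constant. The run is divided into epochs, each with a trial cost rate $x$. Initially $x=b/T$.

The uninterrupted deterioration path of a system determines $G(\pi)$ and $D(\pi)$ for every rule. Define

$$
y(\pi)=G(\pi)-\min\{xD(\pi),L\},\qquad \ell(\pi)=\frac{y(\pi)+L}{L+2}\in[0,1].
$$

Each epoch starts with the uniform distribution $\mu$ on the rules. For each life, draw a rule $\Pi$ from $\mu$ and use it. Set

$$
q(\pi)=\mu\{\pi':D(\pi')\ge D(\pi)\},\qquad
\hat\ell(\pi)=\frac{\ell(\pi)\,\mathbf 1\{D(\pi)\le D(\Pi)\}}{q(\pi)+\lambda}.
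$$

The observed part of the path determines $\hat\ell$. Multiply $\mu(\pi)$ by $e^{-\lambda\hat\ell(\pi)}$ and normalize. Let $S_k$ be the sum of $y(\Pi)$ over the first $k$ lives of the epoch. When $S_k$ first exceeds $2\rho$, start a new epoch with $x$ replaced by $x/(1-\zeta)$, where $\zeta=\rho/(2k)$. Since $y\le2$, we have $\zeta<1/2$.

Suppose that $x\le g$, and put $u=1-x/g$. We claim that, with probability at least $1-4e^{-L}$,

$$
buk-\rho\le S_k\le2uk+\rho \tag{2}
$$

throughout the epoch. Every rule satisfies $Ey(\pi)\ge uEG(\pi)\ge bu$. The left inequality therefore follows from the maximal form of Azuma's inequality.

For the right inequality, ordering the rules by decreasing $D$ gives

$$
\sum_\pi\frac{\mu(\pi)}{q(\pi)+\lambda}\le\int_0^1\frac{dz}{z+\lambda}\le L.
$$

Consequently,

$$
\xi=\ell(\Pi)-\langle\mu,\hat\ell\rangle+\tfrac\lambda2\langle\mu,\hat\ell^{\,2}\rangle
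$$

has absolute value at most $2L$ and conditional mean at most $2\lambda L$. The usual exponential weights calculation, based on $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives

$$
\sum\ell(\Pi)\le\sum\hat\ell(\pi^*)+nL/\lambda+\sum\xi,
$$

where the sums run over the first $k$ lives.

Given the path, $Ee^{\lambda\hat\ell(\pi^*)}\le1+\lambda\ell(\pi^*)$, because $\lambda\ell/(q+\lambda)\le\ln(1+\lambda\ell/q)$. By the maximal inequality for nonnegative supermartingales, $\sum\hat\ell(\pi^*)\le\sum\ell(\pi^*)+L/\lambda$ for all $k$, except with probability $e^{-L}$. Applying Azuma's inequality to $\xi$ and to $y(\pi^*)$ now gives

$$
S_k\le kEy(\pi^*)+O\big(L^{5/2}\sqrt{nK}\big).
$$

Since $w\ge0$ and $G\le2$, the mean remaining life under $\pi^*$ is at most $2/g$ from every reachable state and age. Repeated use of Markov's inequality, over intervals of $\lceil4/g\rceil\le6/g$ periods, gives $P(gD(\pi^*)>6j)\le2^{-j}$. Hence

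$$
Ey(\pi^*)\le2u+O(2^{-L/6})\le2u+O(1/K),
$$

and (2) follows.

Assume that (2) holds in each successive epoch. When an epoch ends, $2\rho<S_k\le3\rho$, so $bu/8\le\zeta<u$. In particular, the next trial rate is again at most $g$. While $u\ge1/2$, each update multiplies $x$ by at least $1+b/16$. Afterwards, each update changes $u$ to

$$
(u-\zeta)/(1-\zeta)\le u(1-b/16).
$$

No epoch ends unless $u>1/K$. There are therefore $O(L/b)$ epochs.

Since $G-gD\le y$, the completed lives of an epoch contribute at most $3\rho$ to the excess. A life cut by the horizon contributes at most 2. The failure of (2) has probability at most $4Ke^{-L}$ and contributes $O(1)$ in expectation. The expected excess is thus $O(\rho L/b)=O(\Gamma Y^{1/2})$. Apply Lemma 2. ■

This proof uses the fact that an optimal policy is described by $N$ age limits. With repairs, the optimal decision may change at every age, as the examples of Section 6 show. We therefore turn to estimating the deterioration law itself.

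## 4. ESTIMATING THE DETERIORATION LAW

Fix an integer $d\ge2$ and put $\delta=1/d$. Consider the record of transitions observed so far in a run. For a state $k$, a level $l\in\{1,\ldots,N\}$, and an interval of ages $I$, let $\nu$ be the number of periods operated from state $k$ at an age in $I$. Let $X$ count those ending in a state at least $l$. Let $M$ be the sum of the true probabilities $F_{kl}(t)$ over the same $\nu$ periods.

We call the record *sound* if

$$
|X-M|\le\delta\min\{M,\nu-M\}+dL \tag{3}
$$

for all $k,l,I$. For $\nu\ge1$, define the observable quantity

$$
f_{kl}(I)=\max\left\{\frac{X-dL}{(1+\delta)\nu},\ 1-\frac{\nu-X+dL}{(1-\delta)\nu}\right\},
$$

and put $f_{kl}(I)=0$ if $\nu=0$. Our estimate is

$$
\hat F_{kl}(t)=\max\big\{f_{k'l'}(I)^+:\ k'\le k,\ l'\ge l,\ I\subseteq[0,\,t+\lfloor t/d\rfloor]\big\}. \tag{4}
$$

It lies in $[0,1]$, decreases in $l$, and increases in $k$ and $t$. It therefore defines transition matrices $\hat P(t)$ satisfying Condition 2.2. Let $\hat g,\hat w$ be the solution given by Lemma 1 for these matrices and the known costs.

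The intervals in (4) extend beyond age $t$. If they stopped at $t$, a policy that kept visiting slightly younger ages could receive no help from its earlier observations.

**LEMMA 3:**

1. *Under any policy, the record is sound throughout the run with probability at least $1-1/H$.*
2. *For a sound record, $\hat F_{kl}(t)\le F_{kl}(s)$ whenever $t+\lfloor t/d\rfloor\le s<T$.*
3. *For each $(k,l)$, the ages can be divided into $O(dL)$ nonrandom intervals, called cells, with the following property. If the record is sound and the cell containing $t$ has $\nu\ge1$ observations from state $k$, then*

$$
F_{kl}(t)-\hat F_{kl}(t)\le7\delta\min\{F_{kl}(t),1-F_{kl}(t)\}+\frac{7dL}{\nu}. \tag{5}
$$

**PROOF:** For fixed $k,l,I$, the processes $\exp(\pm\delta(X-M)-\delta^2M)$ are supermartingales. So are those obtained by replacing $X,M$ with $\nu-X,\nu-M$. The probability that (3) ever fails is thus at most $4n^2T^2e^{-L}\le1/H$.

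Write $\bar F=M/\nu$. Inequality (3) gives

$$
\bar F-4\delta\min\{\bar F,1-\bar F\}-4dL/\nu\ \le\ f_{kl}(I)\ \le\ \bar F. \tag{6}
$$

The right inequality and Condition 2.2 prove part 2.

For part 3, make age 0 a separate cell. Divide the other ages so that each of the three monotone functions

$$
t,\qquad F_{kl}(t)+1/H,\qquad 1-F_{kl}(t)+1/H
$$

varies by a factor of at most $1+\delta$ in a cell. This requires $O(dL)$ cells. The cell $I$ containing $t$ is admissible in (4). With $m=\min\{F_{kl}(t),1-F_{kl}(t)\}$, it satisfies

$$
|\bar F-F_{kl}(t)|\le\delta(m+1/H).
$$

Substituting in the left inequality of (6), and using $\delta\le1/2$ and $\nu\le H$, proves (5). ■

The cells depend on the unknown law and are used only in the analysis.

The estimate $\hat P(t)$ may be much worse than $P(t)$, for example just before a sharp rise in the failure rate. The next lemma shows that this has little effect on the optimal cost. Put

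$$
\eta=n\delta/b.
$$

**LEMMA 4:** *If the record is sound and $\eta<1$, then $(1-\eta)\hat g\le g$.*

**PROOF:** Set $w_t=w_T$ for $t>T$, and let $a_t=\max_i[w_{t+1}(i)-w_t(i)]$. By Lemma 1, $\sum_ta_t\le n$.

From each group of ages $\{jd+1,\ldots,(j+1)d\}$, $j\ge0$, delete an age with the smallest $a_t$. The deleted values sum to at most $n\delta$. List the remaining ages as $0=\tau(0)<\tau(1)<\cdots$. Then

$$
\tau(t)\ge t+\lfloor t/d\rfloor,\qquad
w_{\tau(t+1)}\le w_{\tau(t)+1}+\epsilon_t,\qquad
\sum_t\epsilon_t\le n\delta, \tag{7}
$$

where $\epsilon_t$ is the sum of $a_s$ over $\tau(t)<s<\tau(t+1)$.

In the estimated model, take at $(i,t)$ the decision which is optimal in the true model at $(i,\tau(t))$. Replace when $\tau(t)\ge T$. A replacement then costs at most $w_{\tau(t)}(i)$. If the decision is to operate from state $k$, at total cost $c$ for the period, then Condition 2.1, Lemma 3(2), and (7) give

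$$
c-g+\hat P_k(t)w_{\tau(t+1)}\le w_{\tau(t)}(i)+\epsilon_t.
$$

Summing over one life of the estimated model,

$$
E[G-gD]\le n\delta\le\eta EG.
$$

Since $\hat g\le EG/ED$, the lemma follows. ■

In economic terms, a system can lose its value only once. Most ages account for very little of that loss, and skipping a small, suitably chosen fraction of them costs little.

## 5. REPAIR–REPLACEMENT MODEL

We now allow repairs, and assume only Conditions 2.1–2.3. A run with budget $Y$ proceeds as follows.

1. **Initialization:** Start with an empty record, and set
$$
d=\left\lceil\max\left\{\frac{28n}{b},\ \frac1L\Big(\frac{Y}{nb}\Big)^{1/3}\right\}\right\rceil.
$$
2. **Planning:** Compute $\hat P$ from (4), and solve (1) for the estimated model.
3. **Operation:** Use the minimizing decisions until a cost of at least $d$ has been incurred. Call these periods a *block*, and return to step 2.
4. **Termination:** End the run as soon as its total cost reaches $Y$.

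Step 2 is an ordinary maintenance problem with known data. It can be solved by linear programming.

Bounding the effect of (5) separately in every period would introduce a factor $T$. The following lemma avoids this. For a vector $v$ indexed by the states, define

$$
\phi_i(v)=\sum_{j=0}^N(v_j-v_i)^+,\qquad \tilde v=v-28\delta\,\phi(v).
$$

**LEMMA 5:** *Assume $28n\delta\le1$. Let $u\le v$ be increasing vectors, and let $p$ be a probability vector with tails $F_l$. Suppose that, for a state $i$, a real number $z$, and $r\ge0$,*

$$
pv\le u_i+z+7\delta\sum_{l=1}^N\min\{F_l,1-F_l\}(v_l-v_{l-1})+r. \tag{8}
$$

*Then*

$$
p\tilde v\le\tilde u_i+z+28n\delta z^++2r. \tag{9}
$$

**PROOF:** Let

$$
S=\sum_jp_j|v_j-v_i|
=\sum_{l>i}F_l(v_l-v_{l-1})+\sum_{1\le l\le i}(1-F_l)(v_l-v_{l-1}).
$$

With $e=7\delta S+r$, inequality (8) implies

$$
pv\le u_i+z+e. \tag{10}
$$

Put $s=N-i+1/2$. Treating separately the terms of $\phi$ with index above, below, and equal to $i$, we obtain

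$$
\phi_j(v)-\phi_i(v)\ge\tfrac12|v_j-v_i|-s(v_j-v_i).
$$

Also, $u\le v$ gives $\phi_i(v)\ge\phi_i(u)-s(v_i-u_i)$. Averaging the first inequality with respect to $p$ and using the second,

$$
\tfrac12S\le p\phi(v)-\phi_i(u)+s(pv-u_i)
\le p\phi(v)-\phi_i(u)+n(z^++e).
$$

Multiply by $14\delta$ and add $r$. Since $14n\delta\le1/2$, rearranging gives

$$
e\le28\delta\,[p\phi(v)-\phi_i(u)]+28n\delta z^++2r.
$$

Substitution in (10) proves (9). ■

Thus the relative errors are absorbed by a small concave change of the value function. The hypothesis $u\le v$ is supplied by monotonicity in age.

**THEOREM 2:** *In the repair–replacement model, under Conditions 2.1–2.3, the above runs with budgets $2,4,8,\ldots$ give*

$$
\mathcal R=O\big(\Gamma Z^{2/3}+\Gamma^3\big),\qquad \Gamma=n^{4/3}b^{-2/3}L.
$$

**PROOF:** Fix a run, and note that $28\eta\le1$. There are $O(n^2dL)$ cells in all. A period operated from state $k$ at age $t$ adds one observation to $N$ cells, one for each level $l$.

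Call a period *regular* if both of the following hold:

- The record was sound at the beginning of its block.
- Neither this period nor an earlier one in the block raises the count of a cell above twice its value at the beginning of the block.

Regularity is determined before the transition is observed, and the regular periods form an initial segment of each block. In a regular period, let $\nu_1,\ldots,\nu_N$ be the counts of its cells at the beginning of the block. They are positive. Put

$$
r=7dL\sum_l1/\nu_l.
$$

Let $\tilde w_t=\hat w_t-28\delta\phi(\hat w_t)$ for the solution $\hat w$ used in the block. Lemma 1 gives $|\tilde w|\le1$.

Consider a regular period beginning at $(i,t)$, with cost $c$. Suppose first that the system is kept and operated from state $k$. Then

$$
\hat P_k(t)\hat w_{t+1}=\hat w_t(i)+\hat g-c.
$$

Summation by parts and (5) give (8), with $u=\hat w_t$, $v=\hat w_{t+1}$, $p=P_k(t)$, and $z=\hat g-c$.

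If the system is replaced, the same argument applies at $(0,0)$, with $z=\hat g-R_0(0)$. In this case $c\ge b$ and

$$
\tilde w_0(0)\le0=\hat w_t(i)-B_i(t)\le\tilde w_t(i)-B_i(t)+28n\delta.
$$

Let $\Delta$ be the present value of $\tilde w$ minus its conditional expectation at the next inspection, under the true law. In both cases, Lemma 5 yields

$$
(1-28\eta)c\le(1+28\eta)\hat g+\Delta+2r.
$$

Multiply by $\theta=(1-\eta)/(1+28\eta)$ and apply Lemma 4. As $\theta(1-28\eta)\ge1-57\eta$, we get

$$
c-g\le57\eta c+\theta\Delta+2r. \tag{11}
$$

We sum (11) over the regular periods. The first term contributes at most $57\eta(Y+2)$. By optional stopping, the second contributes at most 2 per block in expectation, and there are at most $Y/d+1$ blocks. For the third, the $j$th observation in a cell, if regular, has initial count at least $j/2$. Hence

$$
\sum r\le7dL\cdot O(n^2dL)\cdot2(1+\ln H)=O(n^2d^2L^3).
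$$

It remains to bound the cost of the other periods. If a block starts with a sound record and contains an irregular period, the count of some cell rises from $\nu$ to at least $2\nu+1$. This happens $O(L)$ times per cell, and each block costs at most $d+2$. These blocks cost $O(n^2d^2L^2)$ in all. Blocks starting with an unsound record contribute at most 2 in expectation, by Lemma 3(1).

The expected excess of the run is therefore

$$
O\Big(\frac{nY}{bd}+n^2d^2L^3\Big). \tag{12}
$$

If the second term in the definition of $d$ is the larger, (12) is $O(\Gamma Y^{2/3})$. Otherwise $Y\le28\Gamma Y^{2/3}$, and the trivial bound $Y+2$ suffices. Lemma 2 completes the proof. ■

The argument also applies in the episodic setting of [11,17,19]. Consider $K$ episodes of length $T$, each starting in state 0, with $A$ actions available in each of the $n$ states. Action $a$ has a known reward $U_i^a(t)\ge0$ and unknown transition matrices $P^a(t)$. The regret is $K$ times the optimal expected reward of an episode, minus the expected reward collected.

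**THEOREM 3:** *Suppose that the rewards are decreasing in $i$ and $t$, that each $P^a$ satisfies Condition 2.2, and that the optimal expected reward of an episode is at most 1. Then there is a learning policy with regret*

$$
O\big(n^{4/3}A^{1/3}K^{2/3}\ln(nATK)\big).
$$

**PROOF:** Here put $H=KT$, $L=10\ln(nATK)$, and

$$
d=\big\lceil\max\{28n,\ (K/(nA))^{1/3}/L\}\big\rceil.
$$

Form (4) separately for each action. Lemma 3 holds, with $O(An^2dL)$ cells in all. Treat each episode as a block, and use maximizing actions in

$$
\hat V_T=0,\qquad
\hat V_t(i)=\min\Big\{1,\ \max_a\big[U_i^a(t)+\hat P_i^a(t)\hat V_{t+1}\big]\Big\}.
$$

Both $\hat V$ and the true value function $V$ decrease in state and time and lie in $[0,1]$. Set $V_t=0$ for $t\ge T$, and construct $\tau$ as in (7), with $w=-V$. For a sound record, backward induction gives $\hat V_t\ge V_{\tau(t)}-\sum_{s\ge t}\epsilon_s$. Thus $\hat V_0(0)\ge V_0(0)-n\delta$.

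In a regular period, (8) holds with $u=-\hat V_t$, $v=-\hat V_{t+1}$, and $z$ equal to the reward. Sum (9) over the regular periods of the episode. The transformed function is at most $-\hat V_0(0)$ initially, is always at least $-2$, and vanishes at time $T$. An episode starting with a sound record therefore has regret at most

$$
29n\delta+2E\sum r+2P(\text{the episode has an irregular period}).
$$

The counting argument of Theorem 2 bounds the total regret by $O(nK/d+An^2d^2L^3)$. This gives the assertion if the second term in the definition of $d$ is the larger. Otherwise the trivial bound $K$ does. ■

## 6. LOWER BOUNDS

All examples in this section have three states, zero operating costs, and maintenance costs that do not depend on age. They satisfy Conditions 2.1, 2.3, 3.1, and 3.2, with $b\ge1/3$.

**THEOREM 4:** *There is an absolute constant $c>0$ with the following property. For each integer $K\ge1$ and each case below, there is a family of systems with common costs, common $T$ and $H$ bounded by a polynomial in $K$, and $K/2\le Z\le2K$. Every learning policy satisfies the stated inequality on some member of the family.*

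1. *With repairs, under Condition 2.2: $\mathcal R\ge cK^{2/3}-1$.*
2. *With repairs, if Condition 2.2 is required only in the state: $\mathcal R\ge cK-1$.*
3. *Without repairs, under Condition 2.2: $\mathcal R\ge cK^{1/2}-1$.*

**PROOF:** Call the amount by which a decision misses the minimum in (1) its *loss*. Summing (1) over the horizon shows that $\mathcal R$ is at least the expected total loss minus 1. We may assume that the initial new system is not replaced at age 0.

For parts 1 and 2, let $T=4m$, $H=KT$, $B_i=1$, $C_{10}=1/8$, and $a=1/(8T)$. Take

$$
P_0(t)=(1-a,\ a,\ 0),\qquad P_1(t)=(1-h_t)P_0(t)+h_t\,(0,0,1).
$$

Thus a defect which is not repaired causes failure with probability $h_t$.

Write $x_t=w_t(0)$, $u_t=w_t(1)-x_t$, and $y_t=1-g-x_t$. For $t<T$, equation (1) gives

$$
u_t=\min\{1/8,\ h_ty_t\},\qquad x_{t+1}-x_t=g-au_{t+1},\qquad gT=1+a\sum_{s=1}^Tu_s, \tag{13}
$$

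with $x_0=0$ and $u_T=0$. For any choice of the $h_t$, both $g$ and the increments of $x_t$ lie between $63/(64T)$ and $65/(64T)$. In particular, $0.49\le y_t\le1$ for $t\le m$.

Let $y_t^\circ,u_t^\circ$ correspond to $h\equiv1$. For $0<\varepsilon\le1/16$ and $\sigma\in\{-1,1\}^m$, define a system by

$$
h_0=0,\qquad h_t=\frac{1/8+\varepsilon\sigma_t}{y_t^\circ}\quad(1\le t\le m),\qquad h_t=1\quad(t>m).
$$

Condition 2.2 always holds in the state. It also holds in the age if $\varepsilon\le1/(64T)$, since for $1\le t<m$,

$$
h_{t+1}/h_t\ge(1-16\varepsilon)\big(1+1/(2T)\big)\ge1.
$$

Let $\beta=\max_{t\ge1}|u_t-u_t^\circ|$. By (13), $|y_t-y_t^\circ|\le2Ta\beta=\beta/4$ for $t<T$, and hence $\beta\le\varepsilon+\beta/4$. It follows that

$$
|h_ty_t-1/8-\varepsilon\sigma_t|\le\varepsilon/3\qquad(1\le t\le m).
$$

At $(1,t)$, doing nothing therefore loses at least $2\varepsilon/3$ if $\sigma_t=1$. Any other decision loses at least this much if $\sigma_t=-1$. Replacing a working system at an age at most $m$ loses at least $1/4$.

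The first $K$ lives fit within the horizon. Compare two systems differing only in $\sigma_t$, and let $P^+,P^-$ be the laws of these lives, including the policy's random seed. The expected number of visits to $(1,t)$ is at most $Ka$. The two values of $h_t$ lie in $[1/16,0.39]$ and differ by at most $4.1\varepsilon$, so each visit contributes at most $300\varepsilon^2$ to the relative entropy. If

$$
\varepsilon^2\le T/(75K), \tag{14}
$$

Pinsker's inequality bounds the total variation distance between $P^+$ and $P^-$ by $1/2$.

Fix one of these lives. Let $Q$ be the event that it reaches age $t$ without failure. Let $J$ be the event that, given the preceding history and its seed, the policy would do nothing if it then found state 1. Given $Q$ and that history, state 1 has probability $a$. The sum of the two expected losses at $(1,t)$ is thus at least

$$
\frac{2\varepsilon a}{3}\big[P^+(Q\cap J)+P^-(Q\setminus J)\big]
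\ge\frac{2\varepsilon a}{3}\left[\frac{P^+(Q)+P^-(Q)}2-\frac12\right].
$$

Now choose $\sigma$ uniformly. Let $q$ be the probability that this life ends with the replacement of a working system by age $m$. The probability of failure by that age is at most $am=1/32$. Summing over $t$, the expected loss in this life is at least

$$
\max\left\{\frac q4,\ \frac{\varepsilon}{96}\Big(\frac{15}{32}-q\Big)\right\}\ge\frac{\varepsilon}{300}.
$$

Hence some $\sigma$ gives $\mathcal R\ge\varepsilon K/300-1$. For part 1, take $m=\lceil K^{1/3}\rceil$ and $\varepsilon=1/(64T)$. For part 2, take $m=K$ and $\varepsilon=1/16$. Both choices satisfy (14).

For part 3, let $T=2$, $H=2K$, $B_0=B_1=1/3$, and $B_2=1$. Take $P_0=(0,1,0)$ and $P_1=(0,1-h,h)$, where $h=1/2\pm\varepsilon$ and $\varepsilon=1/(8\sqrt K)$. Replacement at age 1 has average cost $1/3$, and continuation has average cost $(1\pm\varepsilon)/3$. The wrong decision loses at least $\varepsilon/3$. The relative entropy over $K$ lives is below $1/2$, so each of their decisions is wrong with probability at least $1/4$, averaged over the two systems. One of the systems therefore has $\mathcal R\ge\varepsilon K/12-1$. ■

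In these examples $L=O(\ln(2K))$, so the exponents in Theorems 1 and 2 are sharp. Part 2 shows that monotonicity in age cannot be omitted from Theorem 2.

The systems in part 1 satisfy Conditions 6.1–6.5 of [1]. Nevertheless, the ages up to $m$ at which repair is optimal form an arbitrary set. The risk of ignoring a defect rises with age, while the value of the system at risk falls. Their product may cross the repair cost any number of times.

## 7. CONCLUSIONS

Monotone ageing makes a nonstationary maintenance problem learnable without a parametric model or any smoothness in age. The life span enters the regret only through logarithms. The optimal exponent is $2/3$ with repairs, and $1/2$ with replacement only under Conditions 3.1 and 3.2. Without monotonicity in age, the regret can be proportional to the optimal cost itself.

Several questions remain. We do not claim that the powers of $n$ and $b$ are optimal. The policy of Section 3 keeps $T^N$ weights, and an efficient implementation would be useful. The lower bound with repairs uses defects that may disappear spontaneously, so the exponent for irreversible wear is not determined here. It would also be of interest to treat bathtub-shaped deterioration, for which the value function need not be monotone in age.

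### References

1. Benyamini, Z. & Yechiali, U. (1999). Optimality of control limit maintenance policies under nonstationary deterioration. *Probability in the Engineering and Informational Sciences* 13: 55–70.
2. Braverman, M., Rao, A., Raz, R., & Yehudayoff, A. (2014). Pseudorandom generators for regular branching programs. *SIAM Journal on Computing* 43: 973–986.
3. Cesa-Bianchi, N., Gaillard, P., Gentile, C., & Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *Conference on Learning Theory*.
4. Derman, C. (1963). On optimal replacement rules when changes of state are Markovian. In R. Bellman (ed.), *Mathematical optimization techniques*. Berkeley: University of California Press, pp. 201–210.
5. Domingues, O.D., Ménard, P., Kaufmann, E., & Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In *Algorithmic Learning Theory*.
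6. Douer, N. & Yechiali, U. (1994). Optimal repair and replacement in Markovian systems. *Communications in Statistics—Stochastic Models* 10: 253–270.
7. Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9: 423–449.
8. Frees, E.W. & Ruppert, D. (1985). Sequential nonparametric age replacement policies. *Annals of Statistics* 13: 650–662.
9. Ganesaraman, A. & Kulkarni, V. (2026). Data driven block replacement scheduling. arXiv:2607.15229.
10. Jaksch, T., Ortner, R., & Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research* 11: 1563–1600.
11. Jiang, N. & Agarwal, A. (2018). Open problem: The dependence of sample complexity lower bounds on planning horizon. In *Conference on Learning Theory*.
12. Kleinberg, R. & Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *IEEE Symposium on Foundations of Computer Science*.
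13. Kocák, T., Neu, G., Valko, M., & Munos, R. (2014). Efficient learning by implicit exploration in bandit problems with side observations. In *Advances in Neural Information Processing Systems* 27.
14. Kolesar, P. (1966). Minimum cost replacement under Markovian deterioration. *Management Science* 12: 694–706.
15. Moradi, P., Arts, J., Drent, M., & Drent, C. (2026). Risk or replace: Efficient asymptotics for data-driven maintenance. arXiv:2606.14706.
16. Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *Advances in Neural Information Processing Systems* 28.
17. Wang, R., Du, S.S., Yang, L.F., & Kakade, S.M. (2020). Is long horizon RL more difficult than short horizon RL? In *Advances in Neural Information Processing Systems* 33.
18. Xie, Y., Ma, W., & Xin, L. (2024). VC theory for inventory policies. arXiv:2404.11509.
19. Zhang, Z., Ji, X., & Du, S.S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *Conference on Learning Theory*.
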